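# Optimal Lipschitz Extensions of Vector Labels: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Given labels on some vertices of a graph, the *tight* (or *lex-minimal*) extension labels the rest so that the largest edge slope is as small as possible, then the second largest, and so on. For real labels it can be computed in polynomial time. For vector labels, Sheffield and Smart proved that it exists and is unique, but the problem of computing it has remained open. We show that the answer depends on what counts as an approximation. Coming within a small constant *distance* of the tight extension is PosSLP-hard, even on unweighted graphs with three labeled vertices, and is no harder than exact second-order cone feasibility. We then adapt a relaxation from lexicographically fair learning. In time polynomial in the input size and $\log(1/\alpha)$, our algorithm returns an extension that is *exactly* tight for edge lengths within relative error $\alpha$ of the given ones. Finally, we show that after a slight random perturbation of the lengths, the same algorithm finds the tight extension of the perturbed instance to high accuracy.

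## 1 Introduction

A common way to learn from a partially labeled graph is to fill in the missing labels so that they change slowly along edges. One can ask that the steepest edge be as flat as possible, but this usually leaves most of the graph undetermined. The natural remedy is to go on to the second steepest edge, then the third, and so on. The result is called the tight extension.

For real labels this problem is well understood. One finds the steepest path between labeled vertices, interpolates along it, and repeats [12, 13]. This covers regression and binary classification. But colors, positions and indicator vectors of three or more classes are not real numbers. For such labels the bottleneck can be a branching network of edges under tension, and the path algorithm does not apply.

Sheffield and Smart [16] proved that the tight extension is still unique for labels in $\mathbb R^d$, and noted that they knew no comparably simple algorithm. Bačák, Hertrich, Neumayer and Steidl [3] took up the question and reported that no method for computing it was available. Both papers obtain it as a limit of $p$-energy minimizers as $p\to\infty$, with no rate. In this paper we study whether it can be computed in polynomial time.

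### 1.1 Our Contributions

We start from an idea of Diana, Gill, Globus-Harris, Kearns, Roth and Sharifi-Malvajerdi [7], who studied lexicographic minimization of group errors in fair learning. They observed that a tiny error at one level can cause a large change at later levels. They therefore accept a solution if it passes the recursive optimality tests for *some* small choice of slacks. We give each edge a slack and absorb it into the edge's length. An extension is $\alpha$-*tight* if it is exactly tight for some lengths within relative error $\alpha$ of the true ones.

Our first result is an algorithm that finds an $\alpha$-tight extension in time polynomial in the input size and $\log(1/\alpha)$, in every dimension (Theorem 1). Like the algorithms of [7], it solves a sequence of zero-sum games approximately. The new step turns each approximate equilibrium into an exact equilibrium of a nearby instance.

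Our second result explains why a relaxation is needed. Fix *any* three rational labels that are not collinear. Approximating the tight extension within a constant distance is PosSLP-hard on unweighted graphs in which each of these labels appears once (Theorem 2). So is finding the predicted class of a vertex in a three-class problem. Collinear labels reduce to the scalar case, so the condition on the labels cannot be weakened unless PosSLP is in P. A polynomial time algorithm for PosSLP would simulate unit-cost exact arithmetic and solve the sum of square roots problem [2]. To our knowledge, PosSLP is not even known to be in NP.

For an upper bound we use the other main device of [7], which replaces the $j$th largest value by the sum of the $j$ largest. We show that a single second-order cone program of polynomial size has all of its optima close to the tight extension. Hence approximation in distance reduces to exact second-order cone feasibility (Theorem 3). We do not know whether it is complete for either of the two problems that bracket it.

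Finally, we show that the hard instances are fragile. If the lengths carry a little random noise, even exponentially little, then the output of our algorithm is close to the tight extension with high probability (Theorem 4).

### 1.2 Related Work

The scalar algorithm goes back to Lazarus et al. [13], and Kyng, Rao, Sachdeva and Spielman [12] gave fast versions for weighted graphs. For vector labels, [3] also studies an iterated midrange filter, as a heuristic. We know of no earlier polynomial running time guarantee or hardness result in the vector case.

The instability we exploit was found by Sheffield and Smart [16, Section 2.2]. They chain three-leaf "amplifier" gadgets to disprove uniqueness on infinite graphs. Their chain has doubly exponentially small offsets written into the labels, so it does not give small instances. We use their amplifier, but generate the offsets inside the graph and add exact arithmetic. Etessami and Yannakakis [8] proved a similar contrast between almost solving a problem and being near its solution, for Nash equilibria. Tarasov and Vyalyi [19] reduced PosSLP to semidefinite feasibility.

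Approximate lexicographic optimization has been studied further in [1, 10, 11]. Sums of largest values were used for lexicographic problems before [7]; see [14, 15]. Several of our other tools also have precedents. Cutting weights at a large gap recalls the layering of Vavasis and Ye [20]. The loss of one square root per level in Section 6 parallels Sturm's error bounds [18]. Section 7 is a smoothed analysis in the sense of Spielman and Teng [17], and uses a standard line-counting argument from tame geometry [21].

## 2 Model and Definitions

An instance consists of a simple graph $(V,E)$ with $n$ vertices and $M\ge1$ edges, rational lengths $\ell_e>0$, a set $T\subset V$ of *terminals*, and labels $g:T\to\mathbb Q^d$. Every vertex is connected to some terminal. Edges between terminals play no role, and we assume there are none. After rescaling, the labels lie in the Euclidean unit ball and the lengths lie in $[1,\Lambda]$ for an integer $\Lambda$. Running times count bit operations.

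An *extension* is a map $z:V\to\mathbb R^d$ that equals $g$ on $T$. For any map $z$, the *stretch* of an edge $e=xy$ is
$$s_e(z)=|z_x-z_y|/\ell_e .$$

**Definition 1 (Tight Extension).** An extension is *tight* if its list of stretches, sorted in nonincreasing order, is lexicographically minimal among all extensions.

For all positive real lengths, a tight extension exists and is unique ([16, Theorem 1.2 and Proposition 2.3], [3, Theorem 3.2]). Its values lie in the convex hull of the labels, because projection onto the hull increases no stretch.

Two sorted lists are ordered by the largest value whose multiplicities in them differ. This gives the following cancellation rule.

**Fact 1.** *Let $u$ be tight, and let $z$ be an extension with the same stretch as $u$ on each edge outside a nonempty set $E'$. Then $\max_{e\in E'}s_e(u)\le\max_{e\in E'}s_e(z)$.*

### 2.1 Approximate Tightness: Stability and Certificates

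#### 2.1.1 The Trouble with Distance

The first definition of approximation that comes to mind is the following.

**Definition 2 (Close Extension).** An extension is $\eta$-*close* if at every vertex it is within distance $\eta$ of the tight extension.

The amplifier of [16] shows why this is demanding. Join one free vertex by unit edges to terminals labeled $(-1,0)$, $(1,0)$ and $(x-1,\varepsilon)$, with $0<\varepsilon<1$. Its tight value is the center of the smallest disc containing the three labels. This is $(0,\varepsilon/2)$ when $x=0$, and $(0,0)$ when $x=\varepsilon^2$. One level of the recursion has thus taken the square root of a perturbation. Over many levels, exponentially many digits can matter.

#### 2.1.2 A Stable Definition

**Definition 3 (Approximately Tight Extension).** Let $0<\alpha<1$. An extension is $\alpha$-*tight* if it is the tight extension for some real lengths $\ell'$ with $(1-\alpha)\ell_e\le\ell'_e\le\ell_e$ for all $e$.

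To use this definition we need a way to recognize exact tightness. For edge weights $\mu\ge0$, define the *energy* of a map and the *force* at a vertex $x$ by
$$\mathcal E_\mu(z)=\sum_e\mu_es_e(z)^2,\qquad f_x(\mu,z)=\sum_{e=xy}\mu_e\frac{z_x-z_y}{\ell_e^2}.$$
Expanding squares gives
$$\mathcal E_\mu(z+h)=\mathcal E_\mu(z)+2\sum_x\langle f_x(\mu,z),h_x\rangle+\mathcal E_\mu(h),\qquad \mathcal E_\mu(h)=\sum_x\langle f_x(\mu,h),h_x\rangle. \tag{1}$$

**Definition 4 (Certificate).** A *certificate* for an extension $u$ consists of a chain $T=V_0\subsetneq\dots\subsetneq V_k=V$ and, for each round $1\le j\le k$, a level $\lambda_j\ge0$ and weights $\mu^j\ge0$ with support $E_j$. Call an edge *live* in round $j$ if it has an endpoint outside $V_{j-1}$. We require:

- **(C1)** The edges of $E_j$ are live and have both endpoints in $V_j$. Every vertex of $V_j\setminus V_{j-1}$ is joined to $V_{j-1}$ by a path in $E_j$.
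- **(C2)** $f_x(\mu^j,u)=0$ for all $x\in V_j\setminus V_{j-1}$.
- **(C3)** $s_e(u)\le\lambda_j$ for all live edges, with equality on $E_j$.

These conditions imply that the sets $E_j$ are nonempty and disjoint, and that $\lambda_1\ge\dots\ge\lambda_k$.

**Claim 1.** *For any positive real lengths, an extension is tight if and only if it has a certificate.*

The proof, in Appendix A, is a dual form of the "steepest part first" argument of [16].

We call $(V_j,E_j)_j$ the *pattern* of the certificate. It is determined by the round of each vertex and by the set $\bigcup_jE_j$, so there are at most $n^n2^M$ patterns. For a fixed pattern, the remaining conditions are $\mathrm{poly}(n,d)$ equations and inequalities of degree at most four in $u$, $\ell$, $\lambda$ and the ratios $\mu^j_e/\ell_e^2$.

## 3 Optimization and Real Algebra Preliminaries

We use three standard results.

**Fact 2 ([9]).** *Rational linear programs can be solved in polynomial time. The maximum of finitely many rational convex quadratics can be minimized over a cube, to additive error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

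**Fact 3 ([4, 5]).** *Let $S\subseteq\mathbb R^k$ be defined by a conjunction of $s$ polynomial equations and inequalities of degree at most four.*

*(a) $S$ has at most $(s+1)^{O(k)}$ connected components.*

*(b) If $S\neq\emptyset$ and the coefficients are integers of at most $b$ bits, then $S$ contains a point of norm at most $2^{(b+s)2^{O(k)}}$.*

**Fact 4 ([6]).** *If a second-order cone minimization problem is strictly feasible and bounded below, then its dual, which is also a second-order cone program, attains the same optimal value.*

We also refer to two decision problems. **PosSLP** [2] asks whether a circuit with inputs $\pm1$ and gates $+,\times$ computes a positive integer. **SOCP feasibility** asks whether a rational system of constraints $|A_ix+b_i|\le\langle c_i,x\rangle+d_i$ has an exact real solution.

## 4 Finding Approximately Tight Extensions

**Theorem 1.** *Given an instance and a rational $\alpha\in(0,1)$, Algorithm 1 returns a rational $\alpha$-tight extension in time polynomial in the input size and $\log(1/\alpha)$.*

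### 4.1 One Round as a Zero-Sum Game

The algorithm keeps a set $P\supseteq T$ of *pinned* vertices, whose values are final. The other vertices are *free*, and an edge is live if it has a free endpoint. In each round, a vertex player chooses the free values $z$, and an edge player chooses a probability distribution $\mu$ on the live edges. The vertex player pays $\mathcal E_\mu(z)$. Let
$$\lambda_*=\min_z\max_{e\text{ live}}s_e(z),$$
and let $z^*$ be a minimizer. At $z^*$, zero is a convex combination of the gradients of those $s_e^2$ that attain the maximum. So there is a distribution $\mu^*$ with
$$s_e(z^*)=\lambda_*\ \text{ on the support of }\mu^*,\qquad f_x(\mu^*,z^*)=0\ \text{ for all free }x. \tag{2}$$

### 4.2 Making an Approximate Equilibrium Exact

Given $\mu^*$, we could pin the endpoints of its support. But an approximate solver cannot distinguish a tiny weight from a zero weight. Instead we look for a wide multiplicative gap among the approximate weights, and discard everything below it. The vertex player then best responds exactly to the remaining weights, which only requires solving a linear system. The gap ensures that this response barely moves.

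Set
$$\beta=\frac{\alpha}{2n},\qquad \frac1\gamma=\left\lceil\frac{4n^3\Lambda^2(d+M)}{\beta}\right\rceil,\qquad \delta=\frac{\gamma^M}{M}.$$

**Algorithm 1.** Start with $P=T$, and repeat the following while $P\ne V$.

1. If $\lambda_*=0$, give the free vertices values that make every live stretch zero, and stop.
2. Find rational $z$ and $\lambda$ with $\max_{e\text{ live}}s_e(z)\le\lambda$ and $\lambda^2\le(1+\delta^2)\lambda_*^2$.
3. By linear programming, find a distribution $\mu$ on the live edges such that $\mathcal E_\mu(z)\ge(1-\delta^2)\lambda^2$, and $\|f_x(\mu,z)\|_\infty\le\delta\lambda$ for all free $x$.
4. Choose $\tau\in\{\gamma^i/M:0\le i<M\}$ such that no weight lies in $[\gamma\tau,\tau)$. Let $K=\{e:\mu_e\ge\tau\}$. Put $\nu_e=\delta\lfloor\mu_e/\delta\rfloor$ on $K$, and $\nu_e=0$ elsewhere.
5. Let $W$ be the set of free endpoints of $K$. Solve $f_x(\nu,y)=0$ for $x\in W$, with $y=z$ outside $W$. Pin each $x\in W$ at $y_x$.

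**Lemma 1.** *Steps 3 to 5 can always be carried out. The set $W$ is nonempty, and each of its vertices is joined to $P$ by a path in $K$. Moreover,*
$$s_e(y)\le(1+\beta)\lambda\ \text{ for all live }e,\qquad s_e(y)\ge(1-\beta)\lambda\ \text{ for all }e\in K.$$

Each round therefore satisfies (C1) and (C2) exactly, and (C3) approximately. The error in (C3) can then be moved into the lengths. Appendix B proves Lemma 1 and Theorem 1.

## 5 Hardness of Finding Close Extensions

**Theorem 2.** *Fix three non-collinear points $A,B,C\in\mathbb Q^d$, and let $o=(3A+3B+2C)/8$. There is a constant $c>0$ with the following property. Given a PosSLP instance with $N$ gates, one can construct in polynomial time a graph with $O(N^2)$ unit-length edges and exactly three terminals, labeled $A,B,C$, together with a vertex whose tight value is*
$$o-c(A-B)\ \text{ if the instance is positive},\qquad o+c(A-B)\ \text{ otherwise}.$$

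So finding an $\eta$-close extension is PosSLP-hard for every $\eta<c|A-B|$. When $A,B,C$ are the standard basis vectors of $\mathbb R^3$, it is also PosSLP-hard to decide which coordinate of the tight value is largest. We have not optimized $c$.

### 5.1 Center Circuits

Write $\operatorname{cen}$ for the center of the smallest ball containing the given points. For two points this is their midpoint. A *center circuit* starts from $A,B,C$, and each gate applies $\operatorname{cen}$ to two or three earlier nodes. Let $r_i$ be the radius of the ball at gate $i$.

**Lemma 2.** *Let $\ell_1,\ell_2,\dots$ be positive integers such that $r_i/\ell_i$ is nonincreasing. Create a vertex for each node, and join gate $i$ to each of its inputs by a new path of $\ell_i$ unit edges. Then the tight extension gives each gate its circuit value.*

The reason is that later gates are less steep, so they cannot influence earlier ones. The proof is in Appendix C.

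### 5.2 Arithmetic and Amplification

Move the origin to $o$. Choose nonzero orthogonal vectors $p,q$ that are dyadic combinations of $A-B$ and $C-B$, with $p$ a positive multiple of $A-B$. They are obtained by Gram–Schmidt and clearing denominators. Scale them by powers of two so that
$$\kappa=|q|^2/|p|^2\in[1/2,2]$$
and the triangle $ABC$ contains $ap+bq$ whenever $|a|,|b|\le4$.

For dyadic $a,b$, such a point has dyadic barycentric coordinates. It can therefore be built from $A,B,C$ by taking midpoints of distinct points. We use a fixed finite list of these constants.

For $|x|\le1$ and $t>0$ we have
$$\operatorname{cen}(-p,\ p,\ xp+tq)=\max\left\{0,\ \frac{x^2+\kappa t^2-1}{2\kappa t}\right\}q. \tag{3}$$
Indeed, if $x^2+\kappa t^2\le1$, then the ball with diameter $[-p,p]$ contains the third point. Otherwise the triangle has no obtuse angle, and (3) is its circumcenter.

We store a number $x$ as a *horizontal signal* $xp$ or a *vertical signal* $xq$. All signals will have magnitude at most $2^{-10}$. They are horizontal unless we say otherwise.

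**Sum.** For signal points $X,Y$ of either orientation,
$$\operatorname{cen}\big(\operatorname{cen}(X,p),\operatorname{cen}(Y,-p)\big)=(X+Y)/4.$$

**Squares.** Let $a,a'\in\{-1,0,1\}$. By (3),
$$\operatorname{cen}\big(-p,\ p,\ \operatorname{cen}(xp,\ ap+4q)\big)=\frac{(x+a)^2/4+4\kappa-1}{4\kappa}\,q.$$
Repeat this with $x',a',-q$ in place of $x,a,q$, and take the midpoint of the two results. We obtain the vertical signal
$$\frac{(x+a)^2-(x'+a')^2}{32\kappa}.$$

**Turn.** Taking $x'=x$ and $a=-a'=\pm1$ gives the vertical signal $\pm x/(8\kappa)$. With $p$ and $q$ exchanged, a vertical signal $t$ becomes the horizontal signal $\pm\kappa t/8$. Two turns send $x$ to $\pm x/64$, with a sign of our choice.

**Product.** From $x,y$, turns and sums give $(x+y)/256$ and $(x-y)/256$. Apply Squares with $a=a'=0$, and turn once more. The result is $2^{-22}xy$.

**Ramp.** We have $\operatorname{cen}\big(-p,\ p,\ \operatorname{cen}(xp,2p)\big)=\tfrac14\max\{x,0\}\,p$.

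**Not.** This is the amplifier. It takes a signal $x\ge0$ and a reference signal $\rho>0$. Turn $\rho$ into the vertical signal $\varepsilon=\rho/(8\kappa)$. A sum, followed by a midpoint with $-p/4$, gives $Z=((x-1)p+\varepsilon q)/8$. By (3), $\operatorname{cen}(-p/8,p/8,Z)$ is $\varepsilon q/16$ if $x=0$, and is $0$ if $x\ge\kappa\varepsilon^2$. Since $\kappa\varepsilon^2\le\rho^2$, a final turn gives
$$\operatorname{Not}(x;\rho)=\begin{cases}2^{-10}\rho&\text{if }x=0,\\ 0&\text{if }x\ge\rho^2.\end{cases} \tag{4}$$

The reduction evaluates the integer circuit at a tiny scale, applies Ramp, and amplifies the resulting bit with a chain of Not gadgets. Repeated squaring would shrink the references too fast to make up for the constant factors that the gadgets lose. We generate them by a Fibonacci recursion instead. Appendix C gives the details and bounds the path lengths.

## 6 Finding Close Extensions with an Exact Oracle

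**Theorem 3.** *With an oracle for SOCP feasibility, an $\eta$-close extension can be found in time polynomial in the input size and $\log(1/\eta)$.*

The $j$th largest stretch is not a convex function. Following [7], we work instead with the convex functions
$$\operatorname{Top}_j(z)=\max_{S\subseteq E,\ |S|=j}\ \sum_{e\in S}s_e(z)^2 .$$
Each level can take the square root of an error made at the level before it. We therefore combine these functions with weights that are successive square roots. For $R>1$, let
$$\Psi_R(z)=\sum_{j=1}^Ma_j\operatorname{Top}_j(z),\qquad a_j=R^{2^{M-j}}.$$

**Lemma 3.** *Suppose the tight extension $u$ has a certificate in which each $\mu^j$ is a distribution whose positive entries are at least $\omega$. If $z$ is an extension with values in the unit ball and $\Psi_R(z)\le\Psi_R(u)$, then*
$$\max_x|z_x-u_x|\le\frac{16M^2n^3\Lambda^2}{\omega\sqrt R}.$$

The weights we need have exponentially many digits, but a short chain of cone constraints can encode them. Appendix D proves Lemma 3 and Theorem 3.

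## 7 Smoothed Analysis

An $\alpha$-tight extension solves a nearby instance. We now show that nearby instances usually have nearby solutions.

Fix any instance, a rational noise level $\sigma\in(0,1]$, and an integer $b\ge1$. Draw $\xi_e$ independently and uniformly from the multiples of $2^{-b}$ in $[0,1)$, and use the lengths
$$\ell_e(\xi)=(1+\sigma\xi_e)\ell_e .$$

**Theorem 4.** *There is a polynomial $\pi$ with the following property. Run Algorithm 1 on the lengths $\ell(\xi)$ with $\alpha=\sigma2^{-b-1}$. For every $\eta\in(0,1]$, its output is $\eta$-close to the tight extension for $\ell(\xi)$ with probability at least $1-2^{\pi(n,d)-b}/\eta$.*

Thus $b\ge\pi(n,d)+\log_2(1/(\eta\zeta))$ gives failure probability at most $\zeta$. The running time is always polynomial in the input size, $b$ and $\log(1/\sigma)$.

*Proof.* Let $\theta=2^{-b}$ and $\Omega=[-1/2,1]^M$. For $\xi'\in\Omega$, let $F(\xi')$ be the tight extension for $\ell(\xi')$. By Theorem 1, the output equals $F(\xi')$ for some $\xi'\in\Omega$ with $\|\xi'-\xi\|_\infty\le2\alpha/\sigma=\theta$.

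Cover $[-1,1]$ by at most $3d/\eta$ closed intervals of length $\eta/d$. For a vertex $x$, a coordinate $i$ and one of these intervals $I$, define
$$S_0=\{\xi'\in\Omega:F(\xi')_{x,i}\in I\},\qquad S_m=S_0+\big([-\theta,\theta]^m\times\{0\}^{M-m}\big).$$
If the output is not $\eta$-close, then some coordinate is wrong by more than $\eta/d$. Hence $\xi\in S_M\setminus S_0$ for some choice of $(x,i,I)$, and so $\xi\in S_m\setminus S_{m-1}$ for some $1\le m\le M$.

Fix $(x,i,I,m)$ and condition on all coordinates of $\xi$ except the $m$th. This confines $\xi$ to a line $L$. By Claim 1, $S_{m-1}\cap L$ is a union, over at most $n^n2^M$ patterns, of projections of sets as in Fact 3. Each of these sets has $\mathrm{poly}(n,d)$ variables and constraints. Projection does not increase the number of components, so $S_{m-1}\cap L$ consists of at most $D=2^{\mathrm{poly}(n,d)}$ intervals.

The set $S_m\cap L$ is obtained by extending each of these intervals by $\theta$ at both ends. So $(S_m\setminus S_{m-1})\cap L$ is covered by $2D$ closed intervals of length $\theta$, each of which has probability at most $2\theta$. A union bound gives failure probability at most
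$$n\cdot d\cdot\frac{3d}{\eta}\cdot M\cdot4D\theta\le\frac{2^{\pi(n,d)-b}}{\eta}. \qquad\blacksquare$$

## A Proofs from Section 2

*Proof of Claim 1.* Suppose $u$ has a certificate, and let $u^*$ be tight. We show by induction on $j$ that $h=u^*-u$ vanishes on $V_j$. This holds for $j=0$.

If $h=0$ on $V_{j-1}$, then Fact 1 and (C3) give $s_e(u^*)\le\lambda_j$ on all edges live in round $j$. Hence $\mathcal E_{\mu^j}(u^*)\le\mathcal E_{\mu^j}(u)$. The force $f_x(\mu^j,u)$ vanishes at every $x\notin V_{j-1}$, so the middle term in (1) is zero. It follows that $\mathcal E_{\mu^j}(h)=0$. Thus $h$ is constant along $E_j$, and by (C1) it vanishes on $V_j$.

Conversely, let $u$ be tight, and suppose $V_{j-1}\ne V$ has been constructed. Let $\lambda_j$ be the largest live stretch. If $\lambda_j=0$, take $V_j=V$ and put weight one on every live edge.

Suppose $\lambda_j>0$. By Fact 1, $u$ minimizes the largest live stretch among maps that agree with it on $V_{j-1}$. Take $\mu^j$ as in (2), and form $V_j$ by adding the endpoints of its support $E_j$. Only the path condition in (C1) needs proof. If a component of $E_j$ missed $V_{j-1}$, all forces on that component would vanish. By (1) its energy would be zero, contradicting $\lambda_j>0$. $\blacksquare$

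## B Proofs from Section 4

*Proof of Lemma 1.*

**Step 3 is feasible.** We check that $\mu^*$ from (2) is a solution. By (1),
$$\lambda^2\ge\mathcal E_{\mu^*}(z)=\lambda_*^2+\mathcal E_{\mu^*}(z-z^*).$$
Since $\lambda^2-\lambda_*^2\le\delta^2\lambda^2$, the energy constraint holds and $\mathcal E_{\mu^*}(z-z^*)\le\delta^2\lambda^2$. For free $x$, Cauchy–Schwarz and $\ell_e\ge1$ give
$$|f_x(\mu^*,z)|=|f_x(\mu^*,z-z^*)|\le\sum_e\mu^*_es_e(z-z^*)\le\delta\lambda.$$

**Step 4 finds a gap.** The largest weight is at least $1/M$. So at most $M-1$ weights lie in the $M$ disjoint candidate intervals, and one interval is empty. The edge of largest weight is in $K$, so $W\ne\emptyset$.

We have $\delta\le\gamma\tau$, and $\tau/\delta$ is an integer. Hence $\nu_e\ge\tau$ on $K$, and $|\nu_e-\mu_e|\le\gamma\tau$ on all live edges. For every free $x$, this gives
$$|f_x(\nu,z)|\le\sqrt d\,\delta\lambda+M\gamma\tau\lambda\le\phi,\qquad\text{where }\phi=(d+M)\gamma\tau\lambda. \tag{5}$$
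The sum $\sum_e\mu_e(\lambda^2-s_e(z)^2)$ has nonnegative terms and is at most $\delta^2\lambda^2\le\gamma\tau\lambda^2$. Therefore
$$s_e(z)^2\ge(1-\gamma)\lambda^2\qquad\text{for }e\in K. \tag{6}$$

**Every component of $K$ meets $P$.** Suppose some component does not, and let $x_0$ be one of its vertices. Put $h_x=z_x-z_{x_0}$ on the component and $h=0$ elsewhere. On the component we have $|h_x|\le n\Lambda\lambda$ and $f_x(\nu,h)=f_x(\nu,z)$. By (1), (5) and (6),
$$\tau\lambda^2/2\le\mathcal E_\nu(h)\le n\phi\cdot n\Lambda\lambda\le\beta\tau\lambda^2/4,$$
which is a contradiction. In particular, the linear system in Step 5 is positive definite.

**The best response barely moves.** Now let $h=z-y$ and $H=\max_x|h_x|$. The map $h$ vanishes outside $W$, and $f_x(\nu,h)=f_x(\nu,z)$ on $W$. Follow a path in $K$ from a vertex of $W$ attaining $H$ to the set $P$. Some edge of this path has $s_e(h)\ge H/(n\Lambda)$. Thus
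$$\frac{\tau H^2}{n^2\Lambda^2}\le\mathcal E_\nu(h)\le n\phi H,$$
and so $H\le n^3\Lambda^2(d+M)\gamma\lambda\le\beta\lambda/4$. Passing from $z$ to $y$ changes each stretch by at most $2H\le\beta\lambda/2$. Both bounds in the lemma now follow from Step 2, (6) and $\gamma\le\beta/2$. $\blacksquare$

*Proof of Theorem 1.*

**Correctness.** Each round pins a vertex, so there are $k<n$ rounds. Let $u$ be the output and $V_j$ the pinned set after round $j$. Let $\lambda_j,E_j,\nu^j$ be the values of $\lambda,K,\nu$ in that round. If the last round ends in Step 1, set $\lambda_k=0$ and let $E_k$ consist of all its live edges, with weight one.

The map $y$ from round $j$ is feasible in round $j+1$. By Lemma 1 and Step 2, $\lambda_{j+1}\le(1+\beta)^2\lambda_j$. So the adjusted levels
$$\lambda'_j=(1+\beta)^{2(k-j)+1}\lambda_j$$
are nonincreasing. For $e\in E_j$ with $\lambda_j>0$, define $\ell'_e=\ell_es_e(u)/\lambda'_j$. Leave all other lengths unchanged. Lemma 1 gives
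$$1\ge\ell'_e/\ell_e\ge(1-\beta)^{2n}\ge1-\alpha.$$

We check that $u$ has a certificate for $\ell'$. Condition (C1) is part of Lemma 1. Condition (C2) holds with the weights $\nu^j_e(\ell'_e/\ell_e)^2$, by Step 5. For (C3), every edge of $E_j$ has new stretch exactly $\lambda'_j$. An edge that is live in round $j$ has its last endpoint pinned in some round $i\ge j$. Its new stretch is $\lambda'_i$ if it lies in $E_i$, and is at most $(1+\beta)\lambda_i\le\lambda'_i$ otherwise. In both cases it is at most $\lambda'_j$. By Claim 1, $u$ is tight for $\ell'$.

**Running time.** By the maximum principle, each newly pinned value is a convex combination of earlier ones. So pinned values stay in the unit ball. Let $Q$ be a common denominator of their coordinates.

We have $\lambda_*>0$ exactly when some component of the free vertices is adjacent to two different pinned values, and then $\lambda_*\ge1/(Qn\Lambda)$. The minimum defining $\lambda_*$ is attained with all coordinates in $[-1,1]$. By Fact 2, a round takes time polynomial in the input size, $\log(1/\delta)$ and $\log Q$. Also $\log(1/\delta)$ is polynomial in the input size and $\log(1/\alpha)$.

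It remains to bound $Q$. The values pinned in Step 5 are determined by $\nu$ and the earlier pinned values. Each $\nu_e$ is a multiple of $\delta$ in $[0,1]$. So one fixed scaling turns all the coefficients $\nu_e/\ell_e^2$ into integers, whose bit length has a polynomial bound independent of the round. By Cramer's rule, a round multiplies $Q$ by a determinant of polynomial bit length. Hence $\log Q$ stays polynomial. $\blacksquare$

## C Proofs from Section 5

*Proof of Lemma 2.* Let $z$ take the circuit values at the nodes and interpolate linearly along the paths. Let $u$ be tight. By Fact 1, $u$ places each interior vertex of a path at the midpoint of its two neighbors. So $u$ is also linear along the paths.

Suppose $u=z$ at all nodes before gate $i$. Then the two maps agree on the paths created for earlier gates. Every other edge has stretch at most $r_i/\ell_i$ under $z$, and hence under $u$ by Fact 1. So the value of $u$ at gate $i$ is within $r_i$ of every input of that gate. The center of the smallest enclosing ball is the only such point. $\blacksquare$

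*Proof of Theorem 2.*

**References.** Using Product, generate the signals
$$\rho_0=\rho_1=2^{-10},\qquad\rho_{i+1}=2^{-22}\rho_i\rho_{i-1},$$
up to index $J=4N+12$. The numbers $L_i=\log_2(1/\rho_i)$ satisfy $L_{i+1}=L_i+L_{i-1}+22$. Thus $L_{i+1}\ge2L_{i-1}$, while $L_i+22$ at most doubles at each step. It follows that
$$\max\{i,2^{i/2}\}\le L_i\le2^{i+5}. \tag{7}$$
For $i\ge2$ we have $\rho_i=2^{-22}\rho_{i-1}\rho_{i-2}\le2^{-32}\rho_{i-1}$, and hence
$$2^{-10}\rho_{i+1}=2^{-32}\rho_i\rho_{i-1}\ge\rho_i^2. \tag{8}$$

**Arithmetic.** Represent an integer $v$ by a pair of signals $(x,y)$ with $y>0$ and $x=vy$. The inputs $\pm1$ are represented by $(\pm\rho_N/64,\ \rho_N/64)$. Given pairs $(x,y)$ and $(x',y')$, the product and the sum of the two integers are represented by
$$2^{-22}(xx',\ yy')\qquad\text{and}\qquad 2^{-24}(xy'+x'y,\ yy'+0).$$
Each takes a constant number of gadgets, and no signal in them exceeds $\rho_N$ in magnitude.

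In both cases the new denominator $y''$ satisfies $2^{-24}y''\ge(2^{-24}y)(2^{-24}y')$. By (7), the final pair $(x,y)$ therefore satisfies
$$y/4\ge(2^{-30}\rho_N)^{2^N}\ge2^{-2^{2N+6}}\ge\rho_J .$$
Apply Ramp to $x$. The result is $0$ if the integer is at most zero, and is at least $\rho_J\ge\rho_J^2$ if the integer is positive.

**Amplification.** Apply Not with the references $\rho_J,\rho_{J-1},\dots,\rho_2$, in this order. By (8), every input falls into one of the two cases of (4). There are $J-1$ applications, which is an odd number. So the result is $0$ if the integer is positive, and $2^{-10}\rho_2=2^{-52}$ otherwise. A last Sum with the constant $-2^{-53}p$ gives $-2^{-55}p$ or $2^{-55}p$ respectively. These are the values in the theorem.

**Path lengths.** The center circuit has $O(N)$ gates. Those that build constants are $O(1)$ in number and have fixed positive radii. Inspection of Section 5.2 shows that every other gate has two inputs at distance at least $|p|/5$. So all radii lie in a fixed interval $[r_{\min},r_{\max}]$ with $r_{\min}>0$.

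Within a gadget, the inputs of each gate are fixed polynomials in the signals that the gadget carries. The radius of the smallest enclosing ball is a Lipschitz function of the points. So if these signals are at most $m$ in magnitude, the radius is within $O(m)$ of a fixed algebraic number, which depends only on the gate's place in its gadget.

We know valid bounds $m$ without evaluating the circuit. For the arithmetic, the Ramp and the first Not, take $m=2^{-N}$. For the gadget that produces $\rho_{i+1}$, and for each later Not with reference $\rho_i$, take $m=2^{1-i}$. For the last Sum, take $m=1$. These bounds add up to $O(1)$. Hence in polynomial time we can compute rationals with
$$r_{\min}/2\le r_i^-\le r_i\le r_i^+\le2r_{\max},\qquad\prod_i r_i^+/r_i^-=O(1).$$

Set $\ell_1=1$ and $\ell_{i+1}=\lceil\ell_ir^+_{i+1}/r^-_i\rceil$. Then $r_i/\ell_i$ is nonincreasing, and
$$\frac{\ell_{i+1}}{r^+_{i+1}}\le\frac{r_i^+}{r_i^-}\cdot\frac{\ell_i}{r_i^+}+\frac2{r_{\min}}.$$
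Thus every $\ell_i$ is $O(N)$. Lemma 2 now gives the required graph, with $O(N^2)$ edges. $\blacksquare$

## D Proofs from Section 6

*Proof of Lemma 3.* Let $h=z-u$ and $D_i=\max_{x\in V_i}|h_x|$, so that $0=D_0\le\dots\le D_k\le2$. Write $\Delta_j=\operatorname{Top}_j(z)-\operatorname{Top}_j(u)$. All stretches of $u$ and $z$ are at most $2$. So for an edge with both endpoints in $V_i$,
$$|s_e(z)^2-s_e(u)^2|\le8D_i. \tag{9}$$

Let $B_i$ be the set of edges that have both endpoints in $V_{i-1}$ and satisfy $s_e(u)\ge\lambda_i$. Put $B_{k+1}=E$ and $j_i=|B_i|+1$. Since $B_{i+1}$ contains the disjoint sets $B_i$ and $E_i$, we have $1=j_1<\dots<j_{k+1}=M+1$. By (C3), $B_i$ consists of $j_i-1$ steepest edges of $u$, and for $i\le k$ the next stretch in the sorted list is $\lambda_i$.

If $j<j_{i+1}$, the $j$ steepest edges of $u$ can be chosen in $B_{i+1}$. By (9),
$$\Delta_j\ge-8MD_i\qquad\text{for }j_i<j<j_{i+1}. \tag{10}$$

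For $j=j_i$, we use $B_i$ together with the edge of $E_i$ that is steepest under $z$. This gives
$$\operatorname{Top}_{j_i}(z)\ge\sum_{e\in B_i}s_e(z)^2+\mathcal E_{\mu^i}(z).$$
Expand $\mathcal E_{\mu^i}(u+h)$ by (1). The first term is $\lambda_i^2$. The forces vanish outside $V_{i-1}$ and their norms sum to at most $2$, so the middle term is at least $-4D_{i-1}$. Put $c_0=\omega/(n\Lambda)^2\le1$. By the path condition in (C1), the last term is at least $c_0(D_i-D_{i-1})^2\ge c_0D_i^2-4D_{i-1}$. Together with (9), we obtain
$$\Delta_{j_i}\ge c_0D_i^2-16MD_{i-1}. \tag{11}$$

Add (10) and (11) with the weights $a_j$. The terms linear in $D_i$ come from at most $M$ indices $j>j_i$, and each of these has $a_j\le\sqrt{a_{j_i}}$. Writing $X_i=\sqrt{a_{j_i}}\,D_i$, we get
$$0\ge\Psi_R(z)-\Psi_R(u)\ge\sum_{i=1}^k\big(c_0X_i^2-16M^2X_i\big).$$
Hence $\max_iX_i\le16M^2n/c_0$. The lemma follows because $X_k\ge\sqrt R\,D_k$. $\blacksquare$

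*Proof of Theorem 3.* Fix the pattern of some certificate for the tight extension. To its polynomial conditions, add the requirement that each $\mu^j$ sum to one, and a variable for the reciprocal of each positive weight. By Fact 3(b) and Claim 1, Lemma 3 applies with $\omega\ge2^{-2^{N_0}}$, where $N_0$ is a fixed polynomial in the input size. So we can choose $R=2^{2^{N}}$, with $N$ polynomial in the input size and $\log(1/\eta)$, such that every minimizer of $\Psi_R$ with values in the unit ball is $\eta/2$-close.

We write this minimization as a cone program of polynomial size. Upper bounds on $\operatorname{Top}_j$ are representable through the identity [15]
$$\operatorname{Top}_j(z)=\min_{t\in\mathbb R}\Big\{jt+\sum_e\max\{s_e(z)^2-t,\ 0\}\Big\}.$$
Since $a_{j+1}/a_j=2^{-2^{N+M-j-1}}$, the value $\Psi_R(z)/a_1$ is the least $y_1$ for which
$$y_M\ge\operatorname{Top}_M(z),\qquad y_j\ge\operatorname{Top}_j(z)+2^{-2^{N+M-j-1}}y_{j+1}\quad(j<M).$$
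To encode a term $2^{-2^m}y$ with $y\ge0$, introduce nonnegative variables $t_0,\dots,t_m$ with
$$t_0\ge y/2,\qquad t_{i+1}\,y\ge t_i^2 .$$
These are second-order cone constraints, and the least feasible $t_m$ is $2^{-2^m}y$.

The resulting program attains its minimum. It is strictly feasible, since we can put the free vertices at the origin and take the auxiliary variables large, one after another. By Fact 4, its optimal solutions are described by primal feasibility, dual feasibility and equality of the two objectives. This is a rational second-order cone system of polynomial size.

For each free vertex $x$ and coordinate $i$, append a constraint $z_{x,i}\le a$ and bisect on $a$ using the oracle. This finds the least value of $z_{x,i}$ over optimal solutions to within $\eta/(4d)$. Increasing $N$ slightly, we may assume that every optimal solution is in fact $\eta/(2d)$-close. Each computed coordinate is then within $\eta/d$ of its tight value, so the resulting extension is $\eta$-close. $\blacksquare$
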